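\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{aspt}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Dm}{D_{\max}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Trust Regions for Continuous Reinforcement Learning:\\ Universal Landscapes and the Critical Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Trust region methods rest on the fact that a policy update which is small in KL-divergence has a small effect on performance, whatever the current policy. We show that this fails in continuous time when the volatility is controlled, even under uniform ellipticity. In an explicit model with three state variables and three actions, the performance along an arbitrarily short segment of smooth policies can approximate \emph{any} continuous function with values in a fixed interval. An exact TRPO step of arbitrarily small radius can then lose almost all of the reward. For an agent acting every $\delta$ units of time, we find the sharp worst-case exponent of the safe radius. A KL radius $o(\delta)$ is always safe, while for each $\kappa<1$ there is a fixed model, with volatility as close to constant as we please, in which the radius $\delta^\kappa$ is not. Finally, with at most two state variables, or two actions, or under the Cordes condition, we prove a continuous-time bound that is linear in the KL-divergence and uniform over policies and small discount rates.
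\end{abstract}

\section{Introduction}
Reinforcement learning (RL) is often applied to systems that are observed and steered at very high frequency, and a theory in continuous time and space has been built for them \cite{WZZ,JZ}. Two of the most widely used discrete-time algorithms are trust region policy optimization (TRPO, \cite{TRPO}) and proximal policy optimization (PPO, \cite{PPO}). Both maximize a local approximation $L^\pi$ of the performance $\eta$ near the current policy $\pi$. Their justification \cite{KL,TRPO} is the inequality
\begin{equation}\label{eq:trpo}
|\eta(\hat\pi)-L^\pi(\hat\pi)|\le C\,\sup_x D_{\mathrm{KL}}\big(\hat\pi(\cdot|x)\,\|\,\pi(\cdot|x)\big),
\end{equation}
where $C$ can be taken to depend only on the size of the reward and on the discount factor. This is why one radius can serve at every iteration, however complicated the policy has become.
\vskip 7pt
If the Markov decision process (MDP) comes from sampling a diffusion, that constant diverges as the time step tends to zero. Zhao, Tang and Yao \cite{ZTY} therefore developed TRPO/PPO directly in continuous time. Their analogue of \eqref{eq:trpo} has a constant that depends on the two policies, and it requires the discount rate to dominate the Lipschitz constants of the closed-loop dynamics. They single out two directions for further study: the effect of the time step, and bounds that survive a vanishing discount rate. One may hope that nondegenerate noise removes these restrictions. This leads to two questions.
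\vskip 7pt
\noindent(\textbf{Q1}) For a uniformly elliptic model, does \eqref{eq:trpo} hold in continuous time with a constant independent of the policies? Failing that, does it hold with some other function of the KL-divergence?
\vskip 7pt
\noindent(\textbf{Q2}) If the agent acts every $\delta$ units of time, how small must the KL radius be as $\delta\to0$?
\vskip 7pt
\noindent\textbf{Main contributions}. The answer to both parts of (\textbf{Q1}) is no. In a model with constant coefficients, three state variables and three actions, every continuous function with values in a fixed interval is approximately the performance landscape of an affine family of smooth policies with arbitrarily small diameter (Theorem \ref{thm:univ}). The answer to (\textbf{Q2}) is that the radius must be $\delta^{1-o(1)}$ in the worst case (Theorem \ref{thm:radius}). This is the exponent that holds for arbitrary MDPs, so uniform ellipticity alone does not improve it. On the positive side, \eqref{eq:trpo} does hold with at most two state variables, with two actions, or under the Cordes condition, and it is then uniform as the discount rate vanishes (Theorem \ref{thm:pos}). Thus neither ``three'' in Theorem \ref{thm:univ} can be lowered.
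\vskip 7pt
\noindent\textbf{Related works}. When only the drift is controlled, \cite{SSZ} analyzes policy mirror descent over measurable policies. With controlled volatility, existing guarantees use linear-quadratic structure \cite{GRZ}, or assume regularity of the iterates \cite{ZL,HQZZ}, or require weak control of the volatility and a large discount rate \cite{TWZ,Prox}. Policy iteration is treated in \cite{Miao} without such regularity, in one dimension or under structural conditions. For a fixed regular policy, \cite{JOZ} shows that sampling causes an error $O(\delta)$. The difficulties at small time steps described in \cite{Munos,TBO} concern estimation, whereas ours occur with exact evaluation. Rough landscapes caused by chaotic dynamics are studied in \cite{WHG}. In our examples the state is a martingale with nondegenerate noise.
\vskip 7pt
The closest mathematical precedents concern elliptic equations in nondivergence form. Nadirashvili \cite{Nad} and Safonov \cite{Saf} showed that in dimension three, two smooth approximations of one measurable coefficient can have different limiting solutions. The idea that many scales can magnify a small discrepancy goes back to them. Le, Sun and Tran \cite{LST} recently used a laminate-like amplification of Hessians to disprove $W^{1,1}$ estimates. Theorem \ref{thm:univ} differs from these results in prescribing the whole response to a uniformly small perturbation, and Theorem \ref{thm:radius} determines how fast the magnification can be. We use standard homogenization tools \cite{BLP,Milton}, Koenigs' linearization \cite{Milnor} and Cybenko's theorem \cite{Cyb}. Theorem \ref{thm:pos} is built on the classical $L^2$ estimates of \cite{Cordes,LU}. See also \cite{Spr} for invariant measures under the Cordes condition.
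\vskip 7pt
\noindent\textbf{Organization of the paper}. Section \ref{sc2} sets up the problem. Section \ref{sc3} states the three theorems, Section \ref{sc4} applies them to TRPO/PPO, and Section \ref{sc5} concludes. The full proofs are in the appendices.
\vskip 7pt
\noindent\textbf{Notation}. Since $\pi$ denotes a policy, we write $\tau=6.28\ldots$ for the period of the cosine, and $\T^n=(\R/\tau\mathbb Z)^n$. For matrices, $A\circ B$ is the inner product and $\|A\|_F$ the Frobenius norm. For functions, $\|\cdot\|_p$ is the $L^p$ norm, and $H^{\pm2}$ are the Sobolev spaces on $\T^n$. We set $\Dm(\hat\pi\|\pi)=\sup_xD_{\mathrm{KL}}(\hat\pi(\cdot|x)\|\pi(\cdot|x))$.

\section{Formulation and Preliminaries}\label{sc2}
\textbf{Continuous RL}. We use the framework of \cite{WZZ,ZTY}, without a regularizer. The state follows
\begin{equation}\label{eq:sde}
\mathrm{d}X_s=b(X_s,a_s)\dd s+\sigma(X_s,a_s)\dd B_s,\qquad X_0\sim\mu,
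\end{equation}
on $\T^n$. Our counterexamples can equally be read as periodic models on $\R^n$. The action space $\mathcal A$ is a compact metric space. The coefficients $b,\sigma$ and the reward $r$ are continuous and uniformly Lipschitz in $x$, and $\Sigma=\sigma\sigma^\top$ is uniformly positive definite. We normalize the discount rate to lie in $\beta\in(0,1]$.

A policy is a Markov kernel $\pi(\mathrm da|x)$. Let $b^\pi,\Sigma^\pi,r^\pi$ be the averages of $b,\Sigma,r$ under $\pi(\cdot|x)$, and call $\pi$ \emph{smooth} if these are smooth in $x$. Under a smooth policy the state is the diffusion with generator
\[
\G^\pi u=b^\pi\cdot\nabla u+\tfrac12\Sigma^\pi\circ\nabla^2u .
\]

\noindent\textbf{Performance metric}. The value function $V(x;\pi)=\E_x\int_0^\infty e^{-\beta s}r^\pi(X_s)\dd s$ solves $(\beta-\G^\pi)V=r^\pi$, and the performance is $\eta(\pi)=\int V(x;\pi)\,\mu(\mathrm dx)$. The $q$-value is
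\[
q(x,a;\pi)=b(x,a)\cdot\nabla V+\tfrac12\Sigma(x,a)\circ\nabla^2V+r(x,a)-\beta V.
\]
Let $\bar d^\pi=\beta\int_0^\infty e^{-\beta s}\,\mathrm{Law}(X_s)\dd s$ be the normalized occupation measure.
\vskip 7pt
\noindent\textbf{Local approximation}. For smooth $\pi,\hat\pi$ put
\begin{equation}\label{eq:f}
f_{\pi,\hat\pi}=\int_{\mathcal A}q(\cdot,a;\pi)\,\hat\pi(\mathrm da|\cdot)=(\G^{\hat\pi}-\G^\pi)V(\cdot;\pi)+r^{\hat\pi}-r^\pi .
\end{equation}
The performance-difference formula of \cite{ZTY}, which follows from It\^o's formula, and the definition of $L^\pi$ read
\begin{equation}\label{eq:pdf}
\eta(\hat\pi)=\eta(\pi)+\frac1\beta\int f_{\pi,\hat\pi}\dd\bar d^{\hat\pi},
\qquad
L^\pi(\hat\pi):=\eta(\pi)+\frac1\beta\int f_{\pi,\hat\pi}\dd\bar d^{\pi}.
\end{equation}

\noindent\textbf{Sampled execution}. Given $\delta>0$ and any policy, draw an action from $\pi(\cdot|X_{t\delta})$ at each time $t\delta$, $t=0,1,\ldots$, and hold it in \eqref{eq:sde} until $(t+1)\delta$. This is an MDP with discount factor $e^{-\beta\delta}$. Its performance is $\eta_\delta(\pi)=\E\int_0^\infty e^{-\beta s}r(X_s,a_s)\dd s$. With $A_\delta^\pi$ its advantage function, the local approximation of \cite{KL,TRPO} is
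\[
L^\pi_\delta(\hat\pi)=\eta_\delta(\pi)+\sum_{t\ge0}e^{-\beta\delta t}\,\E^\pi\!\int A^\pi_\delta(X_{t\delta},a)\,\hat\pi(\mathrm da|X_{t\delta}).
\]

\noindent\textbf{Segments of policies}. In both settings the local approximation agrees with the performance to first order \cite{TRPO,ZTY}. So if $\pi_\theta$ is affine in $\theta\in\R$, then $\varphi(\theta)=\beta\eta(\pi_\theta)$ is differentiable and
\begin{equation}\label{eq:tangent}
\beta L^{\pi_{\theta_0}}(\pi_\theta)=\varphi(\theta_0)+(\theta-\theta_0)\varphi'(\theta_0),
\end{equation}
and likewise for $\eta_\delta,L_\delta$. If $\theta_-<\theta_*$ and $\varphi(\theta_-)<c<\varphi(\theta_*)$, then
\begin{equation}\label{eq:mvt}
\varphi(\theta_0)>c\quad\text{and}\quad\varphi'(\theta_0)>0\qquad\text{for some }\theta_0\in(\theta_-,\theta_*).
\end{equation}
To see this, apply the mean value theorem between $\theta_*$ and the last point before it where $\varphi=c$.

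\section{Main Results}\label{sc3}
Section \ref{sc31} answers (\textbf{Q1}) and Section \ref{sc32} answers (\textbf{Q2}). Section \ref{sc33} gives classes of models in which \eqref{eq:trpo} holds.

\subsection{Universality of the Performance Landscape}\label{sc31}
Consider an agent who chooses which of three coordinates receives extra noise:
\begin{equation}\label{eq:model3}
n=3,\qquad \mathcal A=\{1,2,3\},\qquad b=0,\qquad \Sigma(x,i)=I+(\Lambda-1)e_ie_i^\top .
\end{equation}

\begin{thm}[Universality]\label{thm:univ}
In the model \eqref{eq:model3}, let $\Lambda>25$ and let $r$ be smooth in $x$. Let $\Theta=[0,1]^d$, and let $g:\Theta\to[9/\Lambda,1-9/\Lambda]$ be continuous. Denote by $p_\theta$ the state-independent policy $\big(g(\theta),\frac{1-g(\theta)}2,\frac{1-g(\theta)}2\big)$. For every $\epsilon>0$ there is a family $(\pi_\theta)_{\theta\in\Theta}$ of smooth, strictly positive policies, affine in $\theta$, such that
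\begin{equation}\label{eq:ratio}
e^{-\epsilon}\le\frac{\pi_\theta(i|x)}{\pi_{\theta'}(i|x)}\le e^{\epsilon}\qquad\text{for all }\theta,\theta',x,i,
\end{equation}
and
\begin{equation}\label{eq:imitate}
\beta\,|V(x;\pi_\theta)-V(x;p_\theta)|\le\epsilon\qquad\text{for all }\theta,\ x\text{ and }\beta\in(0,1].
\end{equation}
In particular, if $r(x,i)=\one_{\{i=1\}}$, then $|\beta\eta(\pi_\theta)-g(\theta)|\le\epsilon$ for all $\theta,\beta,\mu$. The family can instead be chosen of softmax form, with logits affine in $\theta$.
\end{thm}

By \eqref{eq:ratio}, any two members of the family satisfy $\Dm\le\epsilon$. Yet the landscape on the family can have any number of peaks and valleys, with prescribed locations and heights.
\vskip 7pt
\noindent\textit{Proof sketch}. A rapidly oscillating policy behaves like a constant one, and interleaving two such policies in thin layers combines the constants by an explicit rational formula. Four layerings produce a scalar map with a repelling fixed point. Iterating this map magnifies an infinitesimal dependence on $\theta$ to order one, and passes it through a sigmoid. The attainable infinitesimal dependences form a closed linear space on which the sigmoid acts, so they comprise all continuous functions. See Appendix \ref{appA}. \hfill$\square$

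\subsection{The Critical Radius}\label{sc32}
For (\textbf{Q2}) we use a model in which the agent can change each variance only slightly:
\begin{equation}\label{eq:modeln}
\mathcal A=[1-\nu,1+\nu]^n,\qquad b=0,\qquad\Sigma(x,a)=\operatorname{diag}(a).
\end{equation}

\begin{thm}[Critical radius]\label{thm:radius}
(a) In every model with $0\le r\le1$, all policies satisfy
\[
\beta\,|\eta_\delta(\hat\pi)-\eta_\delta(\pi)|\le\left(\frac{\Dm(\hat\pi\|\pi)}{2(1-e^{-\beta\delta})}\right)^{1/2}.
\]
(b) Let $\kappa\in(0,1)$, $\nu\in(0,\frac12]$ and $\epsilon\in(0,\frac12)$. There are a dimension $n$, a smooth reward $r:\T^n\to[0,1]$ and $\delta_0>0$ with the following property. In the model \eqref{eq:modeln}, for all $\delta\le\delta_0$, $\beta\in(0,1]$ and $\mu$, there are policies $\pi,\hat\pi$ such that
\[
\Dm(\hat\pi\|\pi),\ \Dm(\pi\|\hat\pi)\le\delta^\kappa,\qquad L^\pi_\delta(\hat\pi)>\eta_\delta(\pi),
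\]
\[
\beta\eta_\delta(\pi)\ge1-\epsilon,\qquad\beta\eta_\delta(\hat\pi)\le\epsilon .
\]
\end{thm}

Part (a) is the elementary estimate valid for any MDP. It shows that, for fixed $\beta$, a radius $o(\delta)$ is safe. The content of the theorem is part (b), where the model and the reward are fixed before $\delta\to0$. Its proof gives, in every dimension $n\ge n_0(\epsilon)$, each exponent
\begin{equation}\label{eq:kappa}
0<\kappa<1-\frac{2\log(C\nu^{-1}\log^4n)}{\log n},
\end{equation}
where $C$ is an absolute constant.
\vskip 7pt
\noindent\textit{Proof sketch}. The policy reads the state on a sequence of scales with ratio $\rho$. On each scale, $\rho^2$ coordinates average a signal produced on the previous scale, with accuracy about $1/\rho$. The policy applies a cosine of frequency almost $\rho$ to this average and hands the result to the next scale. Each scale multiplies the number of oscillations in $\theta$ by almost $\rho$. The scales between $\sqrt\delta$ and $1$ together produce almost $\delta^{-1/2}$ oscillations. Counting oscillations, instead of estimating derivatives, keeps the errors from accumulating. See Appendix \ref{appB}. \hfill$\square$

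\subsection{Models with a Uniform Bound}\label{sc33}
\begin{aspt}\label{as}
One of the following holds:\\
(i) $n\le2$;\\
(ii) $\Sigma(x,a)=\alpha_0(x,a)\Sigma_0(x)+\alpha_1(x,a)\Sigma_1(x)$, where $\alpha_0,\alpha_1\ge0$ are measurable and $\Sigma_0,\Sigma_1$ are Lipschitz and positive definite;\\
(iii) (Cordes condition) $(\operatorname{tr}\Sigma)^2\ge(n-1+c_0)\|\Sigma\|_F^2$ for all $x,a$ and some $c_0\in(0,1]$.
\end{aspt}
Case (ii) covers uncontrolled volatility and every model with two actions.

\begin{thm}\label{thm:pos}
Suppose that Assumption \ref{as} holds and that $\mu\in H^{-2}$, which is automatic if $n\le3$ or if $\mu$ has an $L^2$ density. There is $C$, depending only on the model and on $\|\mu\|_{H^{-2}}$, such that for all $\beta\in(0,1]$ and all smooth policies,
\[
\|\bar d^{\hat\pi}-\bar d^\pi\|_2\le C\sqrt{\Dm(\hat\pi\|\pi)},\qquad
\beta\,|\eta(\hat\pi)-L^\pi(\hat\pi)|\le C\,\Dm(\hat\pi\|\pi).
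\]
\end{thm}

The proof is in Appendix \ref{appC}. The model \eqref{eq:model3} satisfies (iii) exactly when $\Lambda<4$. It therefore obeys \eqref{eq:trpo} when the ratio of its volatilities is below $2$, and is universal when that ratio is above $5$. The model \eqref{eq:modeln} satisfies (iii) when $\nu<n^{-1/2}$, while by \eqref{eq:kappa} its sampled version is unstable once $\nu>Cn^{-1/2}\log^4n$.

\section{Consequences for Algorithms}\label{sc4}
\textbf{Exact TRPO/PPO steps}. The following failure involves neither sampling noise nor critic error.

\begin{cor}\label{cor}
Take the model \eqref{eq:model3} with $\Lambda>25$ and $r(x,i)=\one_{\{i=1\}}$, and fix $\beta$ and $\mu$. For every $\epsilon\in(0,\frac1{10})$ there are an affine family $(\pi_\theta)_{\theta\in[0,1]}$ satisfying \eqref{eq:ratio} and a member $\pi$ of it, such that $L^\pi$ has a unique maximizer $\hat\pi$ in the family and
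\[
L^\pi(\hat\pi)>\eta(\pi),\qquad\beta\eta(\pi)\ge1-\frac9\Lambda-2\epsilon,\qquad\beta\eta(\hat\pi)\le\frac9\Lambda+\epsilon .
\]
Hence there is no function $\psi$ with $\psi(0+)=0$ such that $\eta(\hat\pi)\ge L^\pi(\hat\pi)-\psi(\Dm(\hat\pi\|\pi))$ for all smooth policies.
\end{cor}
\begin{proof}
Apply Theorem \ref{thm:univ} with $g(0)=g(1)=9/\Lambda$ and $g(\frac12)=1-9/\Lambda$. Choose $\theta_0\in(0,\frac12)$ by \eqref{eq:mvt} with $c=1-9/\Lambda-2\epsilon$, and let $\pi=\pi_{\theta_0}$. By \eqref{eq:tangent}, $L^\pi(\pi_\theta)$ is strictly increasing in $\theta$, so $\hat\pi=\pi_1$.
\end{proof}

For small $\epsilon$ the whole family lies inside any given KL radius and any given clipping range. So $\hat\pi$ is the exact update of both TRPO and clipped PPO over this family. The last assertion covers the square-root penalty of \cite{ZTY} with any fixed coefficient. Occupation measures are unstable too. For $r=\cos x_1$ we have $\beta V(0;p_\theta)=2\beta/(2\beta+1+(\Lambda-1)g(\theta))$, so Theorem \ref{thm:univ} also rules out a policy-independent Wasserstein bound.
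\vskip 7pt
\noindent\textbf{What remains valid}. Under Assumption \ref{as}, an update that does not decrease $L^{\pi_k}(\cdot)-(C/\beta)\Dm(\cdot\|\pi_k)$ does not decrease $\eta$, with one constant $C$ for all iterations. In any model, \eqref{eq:pdf} shows that an update is safe if $f_{\pi,\hat\pi}\ge0$ at every state, and changes $\beta\eta$ little if its radius is small relative to $\sup|q(\cdot,\cdot;\pi)|^{-2}$. Our policies vary on fine scales, so they do not contradict bounds that assume regularity of the policy, such as that of \cite{ZTY}. They show that some such information about the policy is necessary.

\section{Conclusion and Further Works}\label{sc5}
From three state variables and three actions on, closeness of two policies need not imply closeness of their performances in continuous time. At time step $\delta$, the worst-case safe radius has the same exponent as for a general MDP.
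\vskip 7pt
Three questions are left open. We do not know the behavior of \eqref{eq:model3} for $4\le\Lambda\le25$. We have found the worst exponent over all dimensions, but not the exponent in a given dimension. Finally, our results concern the worst case, and do not say how often training reaches policies of this kind.

\appendix
\section{Proof of Theorem \ref{thm:univ}}\label{appA}
\subsection{Layering}
Fix $\epsilon$. Call a family $(\pi_\theta)$ \emph{admissible} if it is smooth, strictly positive, affine in $\theta$, and satisfies \eqref{eq:ratio}. For the softmax version, require instead that $\pi_\theta(i|x)\propto\exp\phi_\theta(x,i)$, with $\phi$ smooth, affine in $\theta$, and $|\phi_\theta-\phi_{\theta'}|\le\epsilon/2$. This also implies \eqref{eq:ratio}. Each class is preserved by three operations:
\begin{itemize}
\item the dilations $x\mapsto Nx$ for positive integers $N$;
\item simultaneous permutations of the actions and the coordinates;
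\item interpolation of two families with a smooth $x$-dependent weight in $[0,1]$ (of the probabilities in the affine case, of the logits in the softmax case).
\end{itemize}

Regard $\pi(x)$ as a vector in $\R^3$. The diagonal of $\Sigma^\pi$ is $a^\pi=(1,1,1)+(\Lambda-1)\pi$. Let $\bar\pi$ and $\bar a^\pi$ be the averages of $\pi$ and $a^\pi$ under the unique invariant probability measure of $\G^\pi$. By the Fredholm alternative, there is a smooth $\chi:\T^3\to\R^3$ of mean zero with
\begin{equation}\label{eq:cell}
\G^\pi\chi=\bar\pi-\pi .
\end{equation}
For a given admissible family, $\bar\pi_\theta$ and $\chi_\theta\in C^2$ depend continuously on $\theta$.

For $a\in(0,\infty)^3$ let $[a]=(\Lambda+2)a/(a_1+a_2+a_3)$. Let $\mathcal R$ be the set of continuous maps $a:\Theta\to(0,\infty)^3$ for which $[a]$ is a uniform limit of maps $\theta\mapsto\bar a^{\pi_\theta}$ of admissible families. The set $\mathcal R$ is closed under positive uniform limits, under permutations of coordinates, and under multiplication by positive continuous functions of $\theta$. It contains the constants $(1,1,1)$ and $(\Lambda,1,1)$.

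\begin{lem}\label{lem:layer}
Let $a,a'\in\mathcal R$, $j\in\{1,2,3\}$, and let $\lambda,\lambda'>0$ be constants. Then $\lambda a/a_j+\lambda'a'/a'_j\in\mathcal R$.
\end{lem}
We call this operation \emph{layering in direction $j$}.
\begin{proof}
We may assume that $\lambda+\lambda'=1$ and, by closedness, that $a,a'$ are the averages of admissible families $\pi,\pi'$. We suppress $\theta$, in which all estimates are uniform. Write $\langle\psi\rangle$ for the mean of a function on the circle.

Fix a small $\zeta>0$ and disjoint closed arcs $I,I'$ of relative lengths $\lambda-\zeta$ and $\lambda'-\zeta$. Interpolate between $\pi(Nx)$ and $\pi'(Nx)$ to get an admissible family $\pi^N$ that equals the first for $x_j\in I$ and the second for $x_j\in I'$. Let $a^N$, $\G^N$ and $m_N$ be its diagonal, generator and invariant measure.

Every smooth function of $x_j$ with mean zero is a second derivative. Testing invariance on functions of $x_j$ thus gives
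\begin{equation}\label{eq:flux}
\int\psi(x_j)\,a^N_j\dd m_N=c_N\langle\psi\rangle\quad\text{for all }\psi,\qquad c_N=\int a_j^N\dd m_N\in[1,\Lambda].
\end{equation}
Now fix a smooth $\psi$ supported in $I$, with $0\le\psi\le1$ and $\langle\psi\rangle\ge\lambda-2\zeta$. By \eqref{eq:cell},
\[
\G^N\big[N^{-2}\psi(x_j)\chi(Nx)\big]=\psi(x_j)\big(\bar\pi-\pi(Nx)\big)+O(1/N).
\]
Integrating against $m_N$ yields $\int\psi a^N\dd m_N=a\int\psi\dd m_N+O(1/N)$. The $j$-th component of this identity, together with \eqref{eq:flux}, determines $\int\psi\dd m_N$. Hence
\[
\int\psi a^N\dd m_N=c_N\langle\psi\rangle\,a/a_j+O(1/N).
\]
The same holds for $a'$ and a function $\tilde\psi$ supported in $I'$. By \eqref{eq:flux}, $\int(1-\psi-\tilde\psi)\dd m_N\le4\Lambda\zeta$. So for large $N$ the average $\int a^N\dd m_N$ is within $C(\Lambda)\zeta$ of $c_N(\lambda a/a_j+\lambda'a'/a_j')$. Apply $[\,\cdot\,]$ and let $\zeta\to0$.
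\end{proof}

\subsection{An Amplifier}
Let $\mathcal F$ be the set of functions $z$ on $\Theta$ such that $(z,1,1)\in\mathcal R$. Define
\[
\Phi(z)=\frac{3(\Lambda+3)z^2+(\Lambda+11)z+24}{6z^2+(\Lambda+23)z+3(\Lambda+5)} .
\]
\begin{lem}\label{lem:ops}
The set $\mathcal F$ is convex. If $z\in\mathcal F$, then $2/(1+z)\in\mathcal F$ and $\Phi(z)\in\mathcal F$.
\end{lem}
\begin{proof}
Convexity follows by layering in direction $2$. Layering $(a_1,a_2,a_3)$ with $(a_1,a_3,a_2)$ in direction $1$, with equal weights, shows that
\begin{equation}\label{eq:proj}
a\in\mathcal R\quad\Longrightarrow\quad 2a_1/(a_2+a_3)\in\mathcal F .
\end{equation}
Taking $a=(1,z,1)$ gives $2/(1+z)\in\mathcal F$. Next, layering in directions $1$ and $2$ respectively shows that $\mathcal R$ contains
\begin{align*}
a&=3(z,1,1)+z(\Lambda,1,1)=\big((\Lambda+3)z,\ z+3,\ z+3\big),\\
a'&=3(1,1,z)+(1,\Lambda,1)=\big(4,\ \Lambda+3,\ 3z+1\big).
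\end{align*}
Layering these in direction $3$, we find that $\mathcal R$ contains
\[
\frac a{a_3}+\frac{2a'}{a'_3}=\Big(\frac{(\Lambda+3)z}{z+3}+\frac8{3z+1},\ \ 1+\frac{2(\Lambda+3)}{3z+1},\ \ 3\Big).
\]
For this vector, the quotient in \eqref{eq:proj} is $\Phi(z)$.
\end{proof}

The map $\Phi$ is strictly increasing on $(0,\infty)$, because the ratios of its coefficients increase with the degree: $\frac8{\Lambda+5}<\frac{\Lambda+11}{\Lambda+23}<\frac{\Lambda+3}2$. Direct expansion gives
\[
\Phi(z)-z=\frac{2(z-1)P(z)}{(z+3)(6z+\Lambda+5)},\qquad P(z)=(\Lambda-10)z-3z^2-12 .
\]
Since $P(1)=\Lambda-25>0$, the fixed point $1$ is repelling: $\alpha:=\Phi'(1)>1$. Let $J=\{P>0\}$, a bounded open interval in $(0,\infty)$ containing $1$. Every orbit of $\Phi$ in $J\setminus\{1\}$ moves monotonically to an endpoint of $J$.

By Koenigs' theorem \cite[\S8]{Milnor}, there is a real analytic function $H$ near $0$ with
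\[
H(0)=1,\qquad H'(0)=1,\qquad H(\alpha s)=\Phi(H(s)).
\]
The formula $H(s)=\Phi^{\circ N}(H(\alpha^{-N}s))$, for large $N$, extends $H$ to an increasing homeomorphism from $\R$ onto $J$ satisfying the same equation.

\begin{lem}\label{lem:all}
$\mathcal F$ contains every continuous function $\Theta\to J$.
\end{lem}
\begin{proof}
Using the uniform distance, define
\[
\mathcal V=\{v\in C(\Theta):\ \operatorname{dist}(1+tv,\mathcal F)=o(t)\text{ as }t\downarrow0\}.
\]
This is a closed cone, and it is convex because $\mathcal F$ is. The operation $z\mapsto2/(1+z)$ shows that $v\in\mathcal V$ implies $-v/2\in\mathcal V$. So $\mathcal V$ is a closed linear space.

By convexity, $z-1\in\mathcal V$ for all $z\in\mathcal F$. Taking $z=\Lambda$ shows that $\mathcal V$ contains the constants, and hence $\mathcal F\subset\mathcal V$. It also contains each coordinate $\theta_l$. Indeed, for small $t$ there is a state-independent admissible family that gives action $1$ probability $\frac13+t\theta_l+O(t^2)$ and treats the other two actions equally. The corresponding element of $\mathcal F$ is $1+ct\theta_l+O(t^2)$ with $c>0$.

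Let $v\in\mathcal V$, and choose $z_N\in\mathcal F$ with $z_N=1+\alpha^{-N}v+o(\alpha^{-N})$. Then $z_N=H(\alpha^{-N}(v+o(1)))$, so
\[
\Phi^{\circ N}(z_N)=H(v+o(1))\longrightarrow H(v)\quad\text{uniformly on }\Theta .
\]
By Lemma \ref{lem:ops}, $H(v)\in\mathcal F\subset\mathcal V$. In particular $\mathcal V$ contains all functions $H(w\cdot\theta+c)$. Cybenko's theorem \cite{Cyb} states that if $\varsigma$ is continuous with limits $0$ at $-\infty$ and $1$ at $+\infty$, then the functions $\varsigma(w\cdot\theta+c)$ span a dense subspace of $C(\Theta)$. An affine function of $H$ is such a $\varsigma$. Thus $\mathcal V=C(\Theta)$, and $\mathcal F$ contains $H(v)$ for every continuous $v$.
\end{proof}

\subsection{Completion of the Proof}
Let $y=1+(\Lambda-1)g$ and $y'=2+(\Lambda-1)(1-g)$. The diagonal of $\Sigma^{p_\theta}$ is proportional to $(z,1,1)$ with $z=2y/y'$. Since $y+y'=\Lambda+2$,
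\[
y'^2P(z)=2(\Lambda+2)\big(yy'-6(\Lambda+2)\big).
\]
The bounds on $g$ give $y,y'\ge9$, so $yy'\ge9(\Lambda-7)>6(\Lambda+2)$. Thus $z$ takes values in $J$. By Lemma \ref{lem:all}, for each $\zeta>0$ there is an admissible family with $\sup_\theta|\bar\pi_\theta-p_\theta|\le\zeta$.

Let $\pi^N_\theta(x)=\pi_\theta(Nx)$, $u=V(\cdot;p_\theta)$ and $q_i=q(\cdot,i;p_\theta)$. We have $\sum_ip_\theta(i)q_i=0$. Since $\G^{p_\theta}$ has constant coefficients, Fourier series show that the $q_i$ are bounded in $C^2$, uniformly in $\theta$ and $\beta$. Put $w=u+N^{-2}\sum_i\chi_i(Nx)q_i(x)$, with $\chi$ the solution of \eqref{eq:cell} for $\pi_\theta$. Then
\[
r^{\pi^N_\theta}+(\G^{\pi_\theta^N}-\beta)w=\sum_i\bar\pi_\theta(i)\,q_i+O(1/N).
\]
The sum on the right is at most $C\zeta$ in absolute value, with $C$ depending only on $r$ and $\Lambda$. The maximum principle gives $\beta|V(\cdot;\pi_\theta^N)-w|\le C\zeta+O(1/N)$, uniformly in $\theta$ and $\beta\in(0,1]$. Choosing $\zeta$ small and then $N$ large proves \eqref{eq:imitate} for the admissible family $\pi^N_\theta$. \hfill$\square$

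\section{Proof of Theorem \ref{thm:radius}}\label{appB}
\subsection{Proof of Part (a)}
Let $S$ be an independent exponential time of rate $\beta$, so that $\beta\eta_\delta=\E\,r(X_S,a_S)$. The expected number of actions drawn up to time $S$ is $1/(1-e^{-\beta\delta})$. By the chain rule, the KL-divergence between the two laws of the history up to $S$ is at most $\Dm(\hat\pi\|\pi)/(1-e^{-\beta\delta})$. Pinsker's inequality gives the claim. \hfill$\square$

\subsection{Construction for Part (b)}
Below, $c,C$ and the constants in $O(\cdot)$ are absolute. Let $\rho$ be a large power of two, and let $m$ be the power of two with $(\log_2\rho)^2\le m<2(\log_2\rho)^2$. Set
\[
k=\rho^2,\qquad n=2k+1,\qquad\omega=\rho/m^2 .
\]
Divide the state by $\sqrt\delta$ and count time in steps. At each step the coordinates then receive independent centered Gaussian increments, whose variances are the action. Define
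\[
\ell_j=\tau\delta^{-1/2}\rho^{\,j-N-1}\quad(0\le j\le N+1),\qquad\lambda_j=m\ell_{j-1}\quad(1\le j\le N),
\]
where $N$ is chosen so that $1\le\ell_0<\rho$. We take $\delta$ small enough that $N\ge1$. The rescaled torus has side $\ell_{N+1}$, which is a multiple of all these lengths.

Split the state into one coordinate $W$ and two blocks of $k$ coordinates. Write $Y^{(j)}$ for the first block if $N-j$ is even and for the second block otherwise, so that $Y^{(j+2)}=Y^{(j)}$. The coordinate $W$ always has variance $1$, so it is a Gaussian random walk independent of all other noise. For $1\le j\le N$ let
\[
U_j=\{w:\ w/\lambda_j\bmod1\in[0,\tfrac14)\},\qquad S_j=\{w:\ w/\lambda_j\bmod1\in[\tfrac12,\tfrac34)\},
\]
\[
M_j=\frac1k\sum_{i=1}^k\cos\big(\tau Y_i^{(j)}/\ell_j\big),\qquad G_j=\cos(\omega M_j).
\]
Let $U_0=\emptyset$, $S_0=\R$ and $G_0=\xi$. Here $\xi\in\{\pm1\}$ is drawn afresh at each step, with mean $\theta\in[-\frac12,\frac12]$. For $0\le j\le N$ define the rule $\mathsf R_j$ recursively:
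\begin{itemize}
\item if $W\in U_j$, apply $\mathsf R_{j-1}$;
\item if $W\in S_j$, give each $Y_i^{(j+1)}$ the variance $1+\nu G_j\cos(\tau Y_i^{(j+1)}/\ell_{j+1})$, and give the other coordinates variance $1$;
\item otherwise, give all coordinates variance $1$.
\end{itemize}
By induction, for $j\ge1$ the rule $\mathsf R_j$ depends only on $\xi$, $W\bmod\lambda_j$, $Y^{(j)}\bmod\ell_j$ and $Y^{(j+1)}\bmod\ell_{j+1}$.

Let $\pi_\theta$ be the policy $\mathsf R_N$. It is affine in $\theta$. The action is a function of the state and of $\xi$, so
\begin{equation}\label{eq:kl}
\Dm(\pi_\theta\|\pi_{\theta'})\le\frac{(\theta-\theta')^2}{1-\theta'^2}\le\frac43(\theta-\theta')^2 .
\end{equation}
The reward is $r=(1+G_N)/2$. In the original variables it is
\[
r(x)=\frac12+\frac12\cos\Big(\frac\omega k\sum_{i=1}^k\cos(\rho x_i)\Big),
\]
where $x_1,\dots,x_k$ form the first block. It does not depend on $\delta$.

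\subsection{The Signal Passed from One Scale to the Next}
Fix $0\le j\le N-1$. The \emph{reference rule} applies $\mathsf R_{j-1}$ when $W\in U_{j+1}\cap U_j$, and uses unit variances otherwise. Let $\alpha_i$ be the variance that it assigns to $Y_i^{(j+1)}$, and let $\gamma=\one_{U_{j+1}\cap S_j}(W)\,G_j$. Both are functions of the state and of $\xi$. Under $\mathsf R_{j+1}$, the variance of $Y_i^{(j+1)}$ is exactly
\begin{equation}\label{eq:var}
\alpha_i+\nu\gamma\cos\big(\tau Y_i^{(j+1)}/\ell_{j+1}\big).
\end{equation}

Under the reference rule, $W\bmod\lambda_{j+1}$ and the two blocks modulo $\ell_j$ form a Markov chain. Its transition density is bounded below and affine in $\theta$. It therefore has a unique invariant law, which is continuous in $\theta$ in total variation. Let $\bar\alpha_j(\theta)$ and $\bar\gamma_j(\theta)$ be the stationary means of $\alpha_i$ and $\gamma$. They are continuous in $\theta$, and by symmetry $\bar\alpha_j$ does not depend on $i$. Note that
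\[
\bar\gamma_0(\theta)=\theta/4 .
\]
Since $\alpha_i=1$ whenever $\gamma\ne0$, the function $\bar a(y)=\bar\alpha_j+\nu\bar\gamma_j\cos y$ takes values in $[\frac12,\frac32]$. Define the continuous function
\[
F_j(\theta)=\int_0^\tau\frac{\cos y}{\bar a(y)}\dd y\Big/\int_0^\tau\frac{\mathrm dy}{\bar a(y)} .
\]
The numerator equals $-\nu\bar\gamma_j\int_0^\tau\cos^2y/(\bar\alpha_j\bar a(y))\dd y$. Consequently
\begin{equation}\label{eq:sign}
F_j(\theta)=-\nu\,c_j(\theta)\,\bar\gamma_j(\theta)\quad\text{with }c_j(\theta)\ge1/9 .
\end{equation}

\begin{lem}[Loss of memory]\label{lem:mix}
Let $T_j=2\lceil m\lambda_{j+1}^2\rceil$. For large $\rho$, under $\mathsf R_{j+1}$ and from any initial state, the values of $\alpha_i$ and $\gamma$ at time $T_j$ satisfy
\[
|\E\alpha_i-\bar\alpha_j|+|\E\gamma-\bar\gamma_j|\le1/\rho .
\]
\end{lem}
\begin{proof}
Write $T=T_j$. We use repeatedly that a Gaussian variable with variance at least $m\ell^2/2$, taken modulo $\ell$, is within $Ce^{-cm}$ of uniform in total variation. For $j=0$ this fact, applied to $W$, proves the lemma. For $j\ge1$ we couple the chain with a stationary reference chain.

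\emph{The coordinate $W$.} Except with probability $Ce^{-cm}$, we can make the two copies of $W$ agree modulo $\lambda_{j+1}$ throughout $[T/2,T]$. In any $\lceil\lambda_{j+1}^2\rceil$ steps, $W$ visits $S_{j+1}$ with probability at least $c$. So it visits $S_{j+1}$ during $[T/2,T]$, except with probability $Ce^{-cm}$.

For $l\in\{j,j+1\}$, call $[s,s']\subset[0,T]$ an \emph{$l$-passage} if $W_s\in S_l$, $W_{s'}\in U_l$, and $W$ is in neither set in between. During an $l$-passage $W$ moves by at least $m\ell_{l-1}/4$. Interpolate $W$ by a Brownian motion, and cover $[0,T]$ by at most $Cm^2\rho^2$ half-overlapping windows of length $2m\ell_{l-1}^2$. By the reflection principle, except with probability $Cm^2\rho^2e^{-cm}$, every $l$-passage has $s'-s>m\ell_{l-1}^2$. In that case there are at most $Cm^2\rho^2$ passages.

\emph{The two blocks.} Condition on both paths of $W$, and suppose that all the events above occur. If $W_T\notin U_{j+1}$, then $(\alpha_i,\gamma)=(1,0)$ at time $T$ in both chains. Otherwise let $[s,s']$ be the $(j+1)$-passage that begins at the last visit to $S_{j+1}$. At times strictly between $s$ and $s'$, both chains use unit variances. So we can make both blocks agree modulo $\ell_j$ at time $s'$, except with probability $Cke^{-cm}$.

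From time $s'$ on, give the two chains the same signs $\xi$ and the same standardized Gaussian noise, with one exception. Strictly inside each $j$-passage all variances equal $1$, and there we couple the total increments of $Y^{(j+1)}$ so that this block agrees modulo $\ell_{j-1}$ at the end of the passage. Each such coupling fails with probability at most $Cke^{-cm}$.

Suppose that none fails. On $[s',T]$ the two rules differ only when $W\in U_{j+1}\cap S_j$, and then only in the variances of $Y^{(j+1)}$. Any such time is followed by a $j$-passage before $W$ next enters $U_j$. On $U_{j+1}\cap U_j$ both chains apply $\mathsf R_{j-1}$, which reads the blocks only through $Y^{(j)}\bmod\ell_j$ and $Y^{(j+1)}\bmod\ell_{j-1}$. By induction on time, the copies of $Y^{(j)}$ agree modulo $\ell_j$ on all of $[s',T]$, and the copies of $Y^{(j+1)}$ agree modulo $\ell_{j-1}$ whenever $W\in U_j$. Hence $\alpha_i$ and $\gamma$ agree at time $T$.

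The total probability of failure is at most $Cm^2\rho^4e^{-cm}$. This is $o(1/\rho)$ because $m\ge(\log_2\rho)^2$.
\end{proof}

\begin{lem}[Averaging]\label{lem:avg}
Under $\mathsf R_{j+1}$, from any initial state and at any time $t\ge t_*:=\lceil m\ell_{j+1}^2\rceil$,
\[
\E|M_{j+1}-F_j|\le Cm^{3/2}/\rho,\qquad\text{and hence}\qquad\E|G_{j+1}-\cos(\omega F_j)|\le Cm^{-1/2}.
\]
\end{lem}
\begin{proof}
By the Markov property it suffices to consider time $t_*$. Let $u$ solve $\partial_su=\frac12\bar a\,\partial_{yy}u$ on the circle, with $u(0,y)=\cos y$. The invariant density of this equation is proportional to $1/\bar a$. The coefficients $\bar a$ range over a fixed compact family of smooth positive functions. So the spectral gap and parabolic regularity give $\|u(s,\cdot)-F_j\|_{C^4}\le Ce^{-cs}$.

Put $h=\tau/\ell_{j+1}\le\tau/\rho$, $u_t=u(h^2(t_*-t),\cdot)$ and $e_t=e^{-ch^2(t_*-t)}$. Then $h^2\sum_{t\le t_*}e_t\le C$. Fix $i$ and write $y_t=hY_i^{(j+1)}(t)$, so that $y_{t+1}=y_t+h\sqrt{a_t}\,Z_t$, where $a_t$ is given by \eqref{eq:var} and $Z_t$ is standard normal. Taylor's formula gives
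\begin{align*}
u_{t+1}(y_{t+1})-u_t(y_t)={}&h\,u'_{t+1}(y_t)\sqrt{a_t}\,Z_t+\tfrac12h^2u''_{t+1}(y_t)\,a_t(Z_t^2-1)\\
&+\tfrac12h^2u''_{t+1}(y_t)\big(a_t-\bar a(y_t)\big)+O\big(h^3e_t(1+|Z_t|^3)\big).
\end{align*}
Sum over $t<t_*$ and average over $i$. The left side becomes $M_{j+1}-F_j+O(e^{-cm})$. The first terms on the right are orthogonal for distinct pairs $(i,t)$, so they contribute $O(k^{-1/2})=O(1/\rho)$ in $L^2$. The second terms are martingale differences and contribute $O(h)$ in $L^2$. The remainders contribute $O(h)$ in $L^1$.

By \eqref{eq:var}, for each $i$ the third terms add up to two sums of the form
\[
h^2\sum_{t<t_*}\phi_t(y_t)\,g_t,
\]
where $\phi_t$ is deterministic, $\|\phi_t\|_{C^1}\le Ce_t$, and $g_t$ is the value of $\alpha_i-\bar\alpha_j$ or of $\gamma-\bar\gamma_j$ at time $t$. Let $T=T_j$, so that $h^2T\le Cm^3/\rho^2$. Let $\mathcal H_t$ be the history up to the state at time $t$, before $\xi$ is drawn at that time. We modify the sum in three steps, measuring the cost in $L^1$.
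\begin{itemize}
\item Discarding the terms with $t<T$ costs $Ch^2T$.
\item Replacing $y_t$ by $y_{t-T}$ costs $Ch\sqrt T$.
\item Replacing $g_t$ by $g_t-\E[g_t|\mathcal H_{t-T}]$ costs $C/\rho$, by Lemma \ref{lem:mix}.
\end{itemize}
In the resulting sum, terms whose indices differ by more than $T$ are orthogonal. Its second moment is therefore at most $Ch^4T\sum_te_t^2\le Ch^2T$. Each of these errors is $O(m^{3/2}/\rho)$ in $L^1$.
\end{proof}

\begin{lem}[Recursion]\label{lem:rec}
For $0\le j\le N-2$ and all $\theta$,
\[
\bar\gamma_{j+1}(\theta)=\tfrac1{16}\cos\big(\omega F_j(\theta)\big)+O(m^{-1/2}).
\]
\end{lem}
\begin{proof}
Run $\mathsf R_{j+2}$, with $W_0$ uniform, up to time $T=T_{j+1}$. This exceeds $t_*=\lceil m\ell_{j+1}^2\rceil$. By Lemma \ref{lem:mix},
\[
\bar\gamma_{j+1}=\E\big[\one_{U_{j+2}\cap S_{j+1}}(W_T)\,G_{j+1}(T)\big]+O(1/\rho).
\]
At time $T-t_*$, start a second chain from the same state and with the same noise, using the rule $\mathsf R_{j+1}$. The two chains agree at time $T$ if $W$ stays in $U_{j+2}$ during $[T-t_*,T]$. Now $W_T$ is uniform and independent of the increments of $W$. So the probability that $W_T\in U_{j+2}$ without this happening is at most $C\sqrt{t_*}/\lambda_{j+2}\le Cm^{-1/2}$. Apply Lemma \ref{lem:avg} to the second chain, and note that $U_{j+2}\cap S_{j+1}$ has relative measure $1/16$ because $4$ divides $\rho$.
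\end{proof}

\subsection{Counting Oscillations}
Let $Q=\lfloor\nu\omega/1000\rfloor-1$. Take $\rho$ so large that $Q\ge2$ and that the error in Lemma \ref{lem:rec} is at most $1/32$. Call an interval of parameters $\theta$
\begin{itemize}
\item a \emph{$j$-crossing} if $\bar\gamma_j\ge\frac1{32}$ at one endpoint and $\bar\gamma_j\le-\frac1{32}$ at the other;
\item a \emph{$j$-bump} if $\cos(\omega F_j)$ equals $-1$ at both endpoints and $1$ at an interior point.
\end{itemize}
By \eqref{eq:sign}, on a $j$-crossing the continuous function $\omega F_j$ traverses an interval of length $\nu\omega/144\ge(Q+1)\tau$. By considering its first visits to successive multiples of $\tau/2$, we find $Q$ $j$-bumps with disjoint interiors inside the crossing. One of them is shorter than the crossing by a factor of at least $Q$. If $j\le N-2$, every $j$-bump contains a $(j+1)$-crossing, by Lemma \ref{lem:rec}. Since $[-\frac12,\frac12]$ is a $0$-crossing, there is an $(N-1)$-bump $[\theta_-,\theta_+]$ of length at most $Q^{-N}$.

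Now apply Lemma \ref{lem:avg} with $j=N-1$. In the original time units, the initial period that it excludes has length $\delta\lceil m\ell_N^2\rceil\le Cm/\rho^2$. Since $r$ is Lipschitz, its expected change between two sampling times tends to zero with $\delta$. So for $\rho\ge\rho_0(\epsilon)$ and small $\delta$,
\[
\Big|\beta\eta_\delta(\pi_\theta)-\frac{1+\cos(\omega F_{N-1}(\theta))}2\Big|\le\frac\epsilon2\qquad\text{for all }\theta,\ \mu\text{ and }\beta\in(0,1].
\]
Thus $\beta\eta_\delta(\pi_\theta)$ is at most $\epsilon/2$ at $\theta_\pm$, and at least $1-\epsilon/2$ at some point between them. Choose $\theta_0$ by \eqref{eq:mvt} with $c=1-\epsilon$, and set $\pi=\pi_{\theta_0}$ and $\hat\pi=\pi_{\theta_+}$. Both bounds on the performance hold, and \eqref{eq:tangent} gives $L_\delta^\pi(\hat\pi)>\eta_\delta(\pi)$.

Finally, $\ell_0<\rho$ implies $\rho^{-2N}\le\rho^4\delta$. By \eqref{eq:kl}, both divergences are at most
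\[
\tfrac43Q^{-2N}\le\tfrac43(\rho^4\delta)^{\kappa_0},\qquad\kappa_0=\frac{\log Q}{\log\rho}.
\]
If $\kappa<\kappa_0$, this is at most $\delta^\kappa$ for small $\delta$. Since $Q\ge c\nu\rho/\log^4\rho$, we have $\kappa_0\to1$ as $\rho\to\infty$, which proves (b). To obtain \eqref{eq:kappa}, take the largest power of two $\rho$ with $2\rho^2+1\le n$, and give the remaining coordinates variance $1$. \hfill$\square$

\section{Proof of Theorem \ref{thm:pos}}\label{appC}
Here constants depend only on the model and on $\|\mu\|_{H^{-2}}$. They do not depend on the policies or on $\beta\in(0,1]$.

\begin{lem}\label{lem:H2}
For each smooth $\pi$ there is a function $K$ with $0\le K\le C$ such that $K-\G^\pi:H^2\to L^2$ is invertible and $\|u\|_{H^2}\le C\|(K-\G^\pi)u\|_2$.
\end{lem}
\begin{proof}
For $\lambda\ge1$ let
\[
|u|_\lambda^2=\|\lambda u-\Delta u\|_2^2=\|\nabla^2u\|_2^2+2\lambda\|\nabla u\|_2^2+\lambda^2\|u\|_2^2 .
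\]
We claim that there is a weight $w$ with $c\le w\le C$ such that, for all large $\lambda$,
\begin{equation}\label{eq:coerc}
\|\lambda u-w\,\Sigma^\pi\circ\nabla^2u\|_2\ge c\,|u|_\lambda ,
\end{equation}
with $c$ independent of $\lambda$. It is enough to consider smooth $u$.

Case (i) is contained in (iii). This is clear for $n=1$, and for $n=2$ we have $(\operatorname{tr}\Sigma)^2=\|\Sigma\|_F^2+2\det\Sigma$. Condition (iii) defines a convex cone of positive definite matrices, so it holds for $\Sigma^\pi$. With $w=\operatorname{tr}\Sigma^\pi/\|\Sigma^\pi\|_F^2$ we get $\|w\Sigma^\pi-I\|_F^2\le1-c_0$. The triangle inequality then gives \eqref{eq:coerc} with $c=1-\sqrt{1-c_0}$.

In case (ii), choose $w$ so that $w\Sigma^\pi=(1-p)\Sigma_0+p\Sigma_1$ with $0\le p(x)\le1$. Put $P_i=\lambda u-\Sigma_i\circ\nabla^2u$. The function on the left of \eqref{eq:coerc} is $(1-p)P_0+pP_1$, and pointwise
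\[
\big((1-p)P_0+pP_1\big)(P_0+P_1)\ge P_0P_1 .
\]
Two integrations by parts show that $\int(\Sigma_0\circ\nabla^2u)(\Sigma_1\circ\nabla^2u)$ differs by at most $C\|\nabla u\|_2\|\nabla^2u\|_2$ from $\int\operatorname{tr}(\Sigma_0\nabla^2u\,\Sigma_1\nabla^2u)$, which is at least $c\|\nabla^2u\|_2^2$. Integrating the cross terms by parts once, we obtain
\[
\int P_0P_1\ge c|u|_\lambda^2-C\|\nabla u\|_2\big(\|\nabla^2u\|_2+\lambda\|u\|_2\big)\ge(c-C\lambda^{-1/2})|u|_\lambda^2 .
\]
Since $\|P_0+P_1\|_2\le C|u|_\lambda$, the Cauchy--Schwarz inequality gives \eqref{eq:coerc}.

The drift term satisfies $\|2w\,b^\pi\cdot\nabla u\|_2\le C\lambda^{-1/2}|u|_\lambda$, so it is absorbed for one large $\lambda$. This proves the estimate with $K=\lambda/(2w)$. The operator $K-\G^\pi$ is injective and is a compact perturbation of the invertible operator $1-\G^\pi$. Hence it is invertible.
\end{proof}

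\begin{lem}\label{lem:two}
Let $\pi$ be smooth.\\
(a) If $g$ is smooth and $(\beta-\G^\pi)u=g$, then $\|\nabla u\|_2+\|\nabla^2u\|_2\le C\|g\|_\infty$.\\
(b) If $v\in L^2$ and $|\int v\,(\beta-\G^\pi)u|\le E\|u\|_{H^2}$ for all $u\in H^2$, then $\|v\|_2\le C(E+\|v\|_1)$.
\end{lem}
\begin{proof}
(a) The maximum principle gives $|\beta u|\le\|g\|_\infty$, so $|\G^\pi u|\le2\|g\|_\infty$. Let $u_0=u-\min u$, lifted to $\R^n$, and take a ball containing a period cell. The Krylov--Safonov Harnack inequality \cite[Theorems 9.20 and 9.22]{GT} bounds the supremum of $u_0$ on this ball by $C(\inf u_0+\|\G^\pi u_0\|_\infty)$, where $C$ depends only on $n$, the ellipticity and the bounds on the coefficients. Thus $\|u_0\|_\infty\le C\|g\|_\infty$. Now apply Lemma \ref{lem:H2} to $u_0$.

(b) Solve $(K-\G^\pi)u=v$. Then
\[
\|v\|_2^2=\int v(\beta-\G^\pi)u+\int(K-\beta)vu\le C\big(E+\|(K-\beta)v\|_{H^{-2}}\big)\|v\|_2 .
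\]
Splitting a Fourier series into low and high frequencies gives $\|\phi\|_{H^{-2}}\le\zeta\|\phi\|_2+C_\zeta\|\phi\|_1$ for every $\zeta>0$. Use this with $\phi=(K-\beta)v$ and small $\zeta$.
\end{proof}

\noindent\textit{Proof of Theorem \ref{thm:pos}}. For a smooth policy, the resolvent $(\beta-\G^\pi)^{-1}$ maps $L^2$ boundedly to $H^2$. Since $\mu\in H^{-2}$, the measure $\bar d^\pi$ has an $L^2$ density, and
\begin{equation}\label{eq:adj}
\int\bar d^\pi\,(\beta-\G^\pi)u=\beta\langle\mu,u\rangle\qquad\text{for all }u\in H^2 .
\end{equation}
As $\|\bar d^\pi\|_1=1$, Lemma \ref{lem:two}(b) gives $\|\bar d^\pi\|_2\le C$ for all smooth policies.

Put $D=\Dm(\hat\pi\|\pi)$ and $v=\bar d^{\hat\pi}-\bar d^\pi$. By Pinsker's inequality, the averaged coefficients and rewards of the two policies differ by at most $C\sqrt D$ at every state. Subtracting the identities \eqref{eq:adj} for $\hat\pi$ and $\pi$, we get
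\[
\Big|\int v\,(\beta-\G^\pi)u\Big|=\Big|\int\bar d^{\hat\pi}\,(\G^{\hat\pi}-\G^\pi)u\Big|\le C\sqrt D\,\big(\|\nabla u\|_2+\|\nabla^2u\|_2\big).
\]
Take $u=(\beta-\G^\pi)^{-1}g$ for smooth $g$ with $|g|\le1$. Lemma \ref{lem:two}(a) shows that $\|v\|_1\le C\sqrt D$. Lemma \ref{lem:two}(b) then gives $\|v\|_2\le C\sqrt D$, which is the first claim.

By \eqref{eq:f} and Lemma \ref{lem:two}(a), $\|f_{\pi,\hat\pi}\|_2\le C\sqrt D$. Hence, by \eqref{eq:pdf},
\[
\beta\,|\eta(\hat\pi)-L^\pi(\hat\pi)|=\Big|\int v\,f_{\pi,\hat\pi}\Big|\le CD ,
\]
which is the second claim. \hfill$\square$

\end{document}
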